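\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\sch}{sc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Internal null controllability for the one-dimensional heat equation with dynamic boundary conditions:\\ the compact control sets that work for all coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the compact sets $E\subset(0,1)$ from which the one-dimensional heat equation with dynamic boundary conditions is null controllable for all real, bounded, measurable, uniformly parabolic coefficients depending on time and space. Let $\ell_E(r)$ be the largest distance not exceeding $r$ between two points of $E$. If $\int_0^1 r\log(1/\ell_E(r))\,dr$ is finite, null controllability holds in every time, with countably many point actuators in $E$. If the integral is infinite, it fails in every time for some time-independent measurable diffusion coefficient arbitrarily close to $1$ and some arbitrarily small time-dependent potential. The condition is met by all compact sets of positive Hausdorff dimension, and by some very sparse convergent sequences.
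\end{abstract}

\section{Introduction}

When the ends of a conducting bar can store heat, their temperatures obey differential equations driven by the heat flux. Such boundary conditions are called dynamic. In dimension at least two, Maniar, Meyries and Schnaubelt \cite{MMS} proved null controllability for this model in the presence of surface diffusion. In dimension one, Ait Ben Hassi, Jakhoukh, Maniar and Zouhair \cite[Theorem 1]{AJMZ} proved it from every nonempty open set $\omega\Subset(0,1)$, for a time-independent Lipschitz diffusion coefficient and bounded potentials. Both proofs use Carleman estimates.

How small the control set may be has been studied mainly for static boundary conditions. For time-independent measurable coefficients on an interval, open sets were treated in \cite{AlE} and sets of positive measure in \cite{ApE}. For autonomous equations, sets of measure zero can also work. Dolecki \cite{Do} considered a single point, where the answer depends on arithmetic, and Burq and Moyano \cite{BM} considered sets of large Hausdorff dimension. For the free heat equation on an interval, Green, Le Balc'h, Martin and Orsoni \cite{GLMO} reached sets of positive logarithmic capacity and well-spaced countable sets. Logarithmic Hausdorff contents are used in \cite{HWW,Crit}. These results rest on spectral decompositions. For the Laplacian with a bounded time-dependent potential, Zhu \cite{Zhu} in dimension one, and Wang and Zhang \cite{WZ} in all dimensions, recently proved observability from space-time sets of positive measure.

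In this paper we give a necessary and sufficient condition on a fixed compact control set for the class of systems
\begin{equation}\label{sys}
\left\{\begin{aligned}
&\partial_t y-\partial_x(d(t,x)\partial_x y)+a(t,x)y=F &&\text{in }(0,T)\times(0,1),\\
&\partial_t y(t,j)+(-1)^{j+1}(d\,\partial_x y)(t,j)+b_j(t)y(t,j)=0&&\text{on }(0,T),\ j=0,1,\\
&(y,y(\cdot,0),y(\cdot,1))_{|t=0}=Y_0\in\LL:=L^2(0,1)\times\R^2.
\end{aligned}\right.
\end{equation}
The coefficients are real and measurable, and for some $R\ge1$
\begin{equation}\label{H}
R^{-1}\le d\le R,\qquad |a|,\ |b_0|,\ |b_1|\le R .
\end{equation}
Put $V=H^1(0,1)$ and let $E\subset(0,1)$ be compact. We say that \eqref{sys} is \emph{null controllable from $E$ in time $T$} if every $Y_0$ can be steered to
\begin{equation}\label{null}
(y(T,\cdot),y(T,0),y(T,1))=0
\end{equation}
by some $F\in L^2(0,T;V')$ carried by $E$. The last words mean that, for almost every $t$, $F(t)$ annihilates the functions of $V$ that vanish on $E$. This includes distributed controls and point actuators.

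\section{Results}

For a nonempty compact set $E$, a Borel probability measure $\mu$ and $0<r\le1$, set
\[
\ell_E(r)=\max\{|x-x'|:\ x,x'\in E,\ |x-x'|\le r\},\qquad
\Theta_\mu(r)=\iint_{|x-x'|\le r}|x-x'|\,d\mu(x)\,d\mu(x').
\]
We use the convention $\log(1/0)=+\infty$.

\begin{theorem}\label{T1}
Let $\mu$ be a Borel probability measure with compact support in $(0,1)$ such that
\begin{equation}\label{Cmu}
\int_0^1 r\log\frac1{\Theta_\mu(r)}\,dr<\infty .
\end{equation}
For each $T>0$ and $R\ge1$ there is $C=C(T,R,\mu)$ with the following property. For all coefficients satisfying \eqref{H} and all $Y_0\in\LL$, there is $v\in L^\infty(dt\otimes\mu)$ with $\|v\|_\infty\le C\|Y_0\|_{\LL}$ such that the solution of \eqref{sys} with $F(t)=v(t,\cdot)\mu$ satisfies \eqref{null}.
\end{theorem}

\begin{theorem}\label{T2}
Let $E\subset(0,1)$ be nonempty and compact, and consider the condition
\begin{equation}\label{CE}
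\int_0^1 r\log\frac1{\ell_E(r)}\,dr<\infty .
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{CE} holds, then $E$ carries a purely atomic probability measure satisfying \eqref{Cmu}. Hence \eqref{sys} is null controllable from $E$ in every time, for all coefficients satisfying \eqref{H}.
\item[(b)] If \eqref{CE} fails, then for each $\varepsilon\in(0,1]$ there are a measurable function $d:(0,1)\to\{1,1+\varepsilon\}$ and a potential $a\in L^\infty((0,\infty)\times(0,1))$ with $|a|\le\varepsilon$ such that \eqref{sys}, with $b_0=b_1=0$, is not null controllable from $E$ in any time $T>0$.
\end{enumerate}
\end{theorem}

Part (b) concerns the class of equations. A particular equation may still be controllable from a set that violates \eqref{CE}, as in \cite{Do}.

\begin{remark}
Let $\omega\Subset(0,1)$ have positive measure and let $\mu=|\omega|^{-1}1_\omega\,dx$. Cut $(0,1)$ into at most $2/r$ intervals of length at most $r$. By the Cauchy--Schwarz inequality, the pairs at distance at most $r$ have $\mu\otimes\mu$-mass at least $r/2$. The pairs at distance at most $|\omega|r/8$ have mass at most $r/4$. Thus $\Theta_\mu(r)\ge|\omega|r^2/32$, and Theorem \ref{T1} contains \cite[Theorem 1]{AJMZ}.
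\end{remark}

\begin{remark}\label{net}
Call \emph{$r$-net} a maximal set $Z\subset E$ whose points are more than $r$ apart. It has at most $2/r$ points. Every point of $E$ is within $r$ of $Z$, and hence within $\ell_E(r)$ of $Z$. Suppose $E$ has positive Hausdorff content for the gauge $(\log\frac1t)^{-1/2}(\log\log\frac1t)^{-p}$, where $p>1/2$. This covering gives $\log(1/\ell_E(r))\le Cr^{-2}(\log\frac1r)^{-2p}$ for small $r$, so \eqref{CE} holds. In particular it holds when $E$ has positive Hausdorff dimension. The same gauges, with $p>3/2$, appear in \cite[Theorem 2.1]{HWW} for the free Dirichlet equation.
\end{remark}

\begin{remark}
Let $E=\{x_*\}\cup\{x_*+\rho_k:k\ge1\}\subset(0,1)$, with $0<\rho_{k+1}\le\rho_k/2$. Then $\ell_E(r)\ge\rho_{k+1}$ for $r\ge\rho_{k+1}$, and $\ell_E(r)\le\rho_{k+1}$ for $r<\rho_k/2$. So \eqref{CE} is equivalent to
\[
\sum_k\rho_k^2\log(1/\rho_{k+1})<\infty .
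\]
Geometric sequences qualify. The sequence $\rho_{k+1}=\exp(-k^{-p}\rho_k^{-2})$, with $\rho_1$ small, qualifies exactly when $p>1$.
\end{remark}

Theorem \ref{T1} follows by duality from the observability inequality
\begin{equation}\label{obs}
\|\varphi(0)\|_{\LL}\le C\int_0^T\!\!\int|\varphi(t,x)|\,d\mu(x)\,dt
\end{equation}
for the adjoint system
\begin{equation}\label{adj}
\left\{\begin{aligned}
&-\partial_t\varphi-\partial_x(d\,\partial_x\varphi)+a\varphi=0&&\text{in }(0,T)\times(0,1),\\
&-\partial_t\varphi(t,j)+(-1)^{j+1}(d\,\partial_x\varphi)(t,j)+b_j\varphi(t,j)=0&&\text{on }(0,T),\ j=0,1,\\
&\varphi(T)=\varphi_T\in\LL .
\end{aligned}\right.
\end{equation}
The idea behind both theorems is as follows. Two points at distance $\ell\le r$ see the frequencies below $1/r$, with a loss that is only a power of $\ell$. Dissipation at frequency $1/r$ makes up for this loss in a time of order $r^2\log(1/\ell)$. Condition \eqref{CE} says that these times have a finite sum over dyadic scales. When the sum is infinite, a solution can stay hidden from $E$ as long as we wish by passing from each scale to a coarser one.

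Section \ref{s3} fixes the functional setting. Section \ref{s4} proves the estimate from two points. Theorems \ref{T1} and \ref{T2}(a) are proved in Section \ref{s5}, and Theorem \ref{T2}(b) in Section \ref{s6}.

\section{Well-posedness of the system}\label{s3}

Let $m=dx+\delta_0+\delta_1$ on $[0,1]$. Then $\LL=L^2(m)$, and we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for its scalar product and norm. The space $V$, with $\|w\|_V^2=\|w\|^2+\|w'\|_{L^2}^2$, is dense in $\LL$. Put $q(t,x)=a(t,x)$ for $0<x<1$, $q(t,j)=b_j(t)$, and
\[
\mathfrak a_t(y,w)=\int_0^1 d\,\partial_xy\,\partial_xw\,dx+\int q\,yw\,dm .
\]
System \eqref{sys} means that $\langle\partial_ty,w\rangle+\mathfrak a_t(y,w)=\langle F,w\rangle$ for all $w\in V$. Lions' theorem \cite[Chapter 3]{LM} gives the following.

\begin{proposition}
For $Y_0\in\LL$ and $F\in L^2(0,T;V')$, system \eqref{sys} has a unique solution $y\in L^2(0,T;V)\cap H^1(0,T;V')\subset C([0,T];\LL)$, and
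\begin{equation}\label{energy}
\max_t\|y(t)\|+\|y\|_{L^2(0,T;V)}\le C\big(\|Y_0\|+\|F\|_{L^2(0,T;V')}\big).
\end{equation}
The constant depends only on $R$ and on an upper bound for $T$.
\end{proposition}

In the setting of \cite{AJMZ}, this is the mild solution. The solutions of \eqref{sys} and \eqref{adj} satisfy
\begin{equation}\label{dual}
\langle y(T),\varphi_T\rangle-\langle Y_0,\varphi(0)\rangle=\int_0^T\langle F,\varphi\rangle\,dt .
\end{equation}

The function $u(t)=e^{-Rt}\varphi(T-t)$ solves a forward system with $F=0$ and
\begin{equation}\label{H2}
R^{-1}\le d\le R,\qquad 0\le q\le2R .
\end{equation}
Until the proof of \eqref{obs} is complete, a \emph{solution} means a solution of such a system, with coefficients extended to all times. The evolution operators $S(t,s)$ are contractions of $\LL$. Their adjoints are the evolution operators for the time-reversed coefficients.

We use two interior results of Moser and of Aronson and Serrin \cite{Mo,AS}. Let $z$ be a weak solution of $\partial_tz-\partial_x(d\,\partial_xz)+qz=0$ in $(0,1]\times(0,1)$, under \eqref{H2}. First, on each compact subset, a H\"older norm of $z$ is bounded by a constant times its space-time $L^2$ norm. Second, if $z\ge0$ and $0<t_*<1$, then
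\[
\max_{[1/4,3/4]}z(t_*,\cdot)\le C\min_{[1/4,3/4]}z(1,\cdot).
\]
The exponent depends only on $R$. The constants depend only on $R$, the compact set and $t_*$.

For an interval $U$, we denote by $\theta U$ the concentric interval of length $\theta|U|$.

\begin{lem}\label{L1}
There are $\alpha\in(0,1/2]$ and $\gamma\in(0,1)$, depending only on $R$, such that the following hold.
\begin{enumerate}
\item[(a)] If $u$ is a solution, $0<\tau\le1$, $0<\sigma\le x\le1-\sigma$ and $t,t'\ge s+\tau$, then
\[
|u(t,x)-u(t',x)|\le C(R,\sigma)\,\tau^{-1}|t-t'|^\alpha\|u(s)\|.
\]
\item[(b)] Let $U\subset(0,1)$ be an interval. Let $z$ solve the interior equation on $U$ with Dirichlet conditions and $z(s)=1_{\frac14U}$. Then $z(s+|U|^2)\ge\gamma$ on $\frac12U$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Rescale a cylinder of width $\rho=\sigma\sqrt\tau$ and height $\rho^2$. This bounds $|u|$ by $C\rho^{-1/2}\|u(s)\|$, and the difference by $C\rho^{-1/2}(|t-t'|/\rho^2)^\alpha\|u(s)\|$.

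(b) By scaling, assume $|U|=1$ and $s=0$. Test the equation with a cutoff $0\le\chi\le1$ that equals $1$ on $\frac14U$ and is supported in $\frac12U$. The energy estimate gives $|\int z(t)\chi\,dx-\frac14|\le C\sqrt t$ for $t\le1$. Hence $\sup_{\frac12U}z(t_*)\ge\frac14$ for some $t_*=t_*(R)\in(0,1)$. Since $z\ge0$, Harnack's inequality concludes the proof.
\end{proof}

\section{The two-point estimate}\label{s4}

We first study determinants of solutions. Their positivity goes back to Karlin and McGregor \cite{KM}. For $d=1$, Zhu \cite{Zhu} obtained observation estimates by comparing such a determinant with the explicit determinant of the sine functions and applying Cramer's rule. No explicit determinant is available here, and part (c) below replaces it. Part (a) is the usual contraction of volumes \cite{Te}.

For solutions $u_1,\dots,u_N$, set
\[
W(t,x_1,\dots,x_N)=\det\big(u_j(t,x_i)\big),\qquad \mathcal C=\{x\in[0,1]^N:x_1<\dots<x_N\}.
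\]
Norms of $W$ and inequalities for $W$ refer to the measure $m^{\otimes N}$. For sets, $A<B$ means that $x<x'$ whenever $x\in A$ and $x'\in B$.

\begin{lem}\label{L2}
Let $t>s$.
\begin{enumerate}
\item[(a)] If $N\ge3$, then $\|W(t)\|\le e^{-cN^3(t-s)}\|W(s)\|$, with $c=c(R)>0$.
\item[(b)] If $W(s)\ge0$ on $\mathcal C$, then $W(t)\ge0$ on $\mathcal C$.
\item[(c)] Let $U_1<\dots<U_N$ be open intervals in $(0,1)$ of the same length $L$. If $W(s)\ge\prod_i1_{\frac14U_i}(x_i)$ on $\mathcal C$, then $W(s+L^2)\ge\gamma^N\prod_i1_{\frac12U_i}(x_i)$ on $\mathcal C$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $V_N$ be the space of functions that belong to $L^2(m^{\otimes(N-1)};V)$ with respect to each variable. By the product rule, $W\in L^2(V_N)\cap H^1(V_N')$ and
\begin{equation}\label{Weq}
\langle\partial_tW,X\rangle+\sum_{i=1}^N\int\mathfrak a_t^{(i)}(W,X)\,dm^{\otimes(N-1)}=0,\qquad X\in V_N,
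\end{equation}
where $\mathfrak a_t^{(i)}$ acts in the variable $x_i$.

(a) Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues in $\LL$ of the form $\int_0^1w'^2\,dx$ on $V$. Since $H_0^1$ has codimension two in $V$, we have $\lambda_j\ge\pi^2(j-2)^2$ for $j\ge2$. Take $X=W$ and expand $W$ in products of eigenfunctions. By antisymmetry, only products with distinct indices occur. Therefore $\frac12\frac d{dt}\|W\|^2\le-R^{-1}(\lambda_1+\dots+\lambda_N)\|W\|^2$.

(b) Let $V_N^0$ be the closed subspace of functions which, for each $i$ and on almost every line parallel to the $x_i$-axis, vanish at the points $x_i=x_j$, $j\ne i$. Then $W(t)\in V_N^0$ for almost every $t$. Looking at each line, we see that $X\in V_N^0$ implies $X^-1_{\mathcal C}\in V_N^0$, with no increase of norm. Mollification in time preserves $V_N^0$, so we may test \eqref{Weq} with $W^-1_{\mathcal C}$ and use the chain rule. We find that $\int_{\mathcal C}(W^-)^2\,dm^{\otimes N}$ is nonincreasing.

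(c) In the box $U_1\times\dots\times U_N$, \eqref{Weq} is a uniformly parabolic equation for Lebesgue measure, and $W\ge0$ by (b). Let $z_i$ be the function of Lemma \ref{L1}(b) for $U_i$. The product $\prod_iz_i(t,x_i)$ solves the same equation, vanishes on the boundary of the box, and is at most $W$ at time $s$. The weak maximum principle gives $W\ge\prod_iz_i$ in the box, and Lemma \ref{L1}(b) applies.
\end{proof}

If $A_1<\dots<A_N$, $B_1<\dots<B_N$ and $u_j(s)=1_{B_j}$, then $W(s)=\prod_i1_{B_i}(x_i)$ on $\mathcal C$. Consequently
\begin{equation}\label{minor}
\det\big(\langle S(t,s)1_{B_j},1_{A_i}\rangle\big)=\int_{A_1\times\dots\times A_N}W(t)\,dm^{\otimes N}\ge0 .
\end{equation}

For $f\in\LL$, let $\sch(f)$ be the supremum of the $k$ for which $f$ has strictly alternating signs on some sets $A_0<\dots<A_k$ of positive $m$-measure. Put $\sch(0)=0$. It is equivalent to require that the numbers $\langle f,1_{A_i}\rangle$ alternate strictly. Hence $\sch$ is lower semicontinuous on $\LL$.

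\begin{lem}\label{L3}
Let $t>s$, $S=S(t,s)$ and $f\in\LL$.
\begin{enumerate}
\item[(a)] $\sch(Sf)\le\sch(f)$.
\item[(b)] For each integer $n\ge3$ there is $p_0\in\LL$ with $\sch(p_0)\le n$, $\|p_0\|\le\|f\|$ and $\|Sf-p_0\|\le e^{-cn^2(t-s)}\|f\|$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Schoenberg's theorem \cite[Chapter 5]{Ka} states that a matrix whose minors are all nonnegative does not increase the number of sign changes of a vector, zeros being discarded. With \eqref{minor}, this proves (a) for step functions. In general, average $f$ over the partitions formed by $\{0\}$, $\{1\}$ and dyadic intervals. Averaging does not increase $\sch$, and lower semicontinuity allows us to pass to the limit.

(b) We follow the classical argument for oscillation kernels. Put $\theta=e^{-cn^2(t-s)}$. Since $\|W\|^2$ is $N!$ times a Gram determinant, Lemma \ref{L2}(a) shows that $S^*$ multiplies $n$-dimensional volumes by at most $\theta^n$. So the spectral projection $P$ of $G=SS^*$ for $(\theta^2,\infty)$ has rank $k<n$. Set $p_0=PSf$. The norm bounds follow from $\|(1-P)S\|\le\theta$.

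It remains to count sign changes when $k\ge1$. In a fine enough partition there are cells $B_1<\dots<B_k$ such that the $P1_{B_j}$ form a basis of the range of $P$. Let $g_i$ be the combination of the $1_{B_j}$ with $G^iPg_i=p_0$. If $\theta_1^2>\theta^2$ is the least eigenvalue of $G$ on that range, then $\|g_i\|=O(\theta_1^{-2i})$. Thus $G^ig_i-p_0=G^i(1-P)g_i\to0$. Part (a), applied to $S$ and $S^*$, gives $\sch(G^ig_i)\le k-1$. Hence $\sch(p_0)\le k-1$.
\end{proof}

The next proof perturbs a function with few sign changes by an oscillating one, a device familiar from the theory of widths \cite{Pi}.

\begin{lem}\label{L4}
Let $\omega\subset(0,1)$ be a nonempty open interval. There are $C,c>0$, depending only on $R$ and $|\omega|$, such that for all integers $n\ge3$, all $0<\tau\le1$ and every solution $u$,
\begin{equation}\label{int}
\|u(s+\tau)\|\le e^{Cn\log n}\Big(\max_{s\le t\le s+\tau}\|u(t)\|_{L^2(\omega)}+e^{-cn^2\tau}\|u(s)\|\Big).
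\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1. Reduction to few sign changes.}
Assume $s=0$ and $\|u(0)\|=1$. Lemma \ref{L3} gives a solution $p$ on $[\tau/3,\tau]$ with $\sch(p(t))\le n$, $\|p(t)\|\le1$ and $\|u(t)-p(t)\|\le e^{-cn^2\tau}$.

If $\|\partial_xp(t)\|_{L^2}\ge n\|p(t)\|$ for almost every $t\in(\tau/3,2\tau/3)$, then $\|p(\tau)\|\le e^{-n^2\tau/(3R)}$ and \eqref{int} follows. Otherwise there is $t_0$ in that interval with $p(t_0)\in V$ and
\[
\|\partial_xp(t_0)\|_{L^2}<n\|p(t_0)\|\le\sqrt3\,nM,\qquad M=\max|p(t_0)|.
\]
Then $|p(t_0)|\ge M/2$ on an open interval $J\subset(0,1)$ of length $L_0=|\omega|/(12n^2)$.

\textbf{Step 2. Transport of a determinant from $J$ to $\omega$.}
For $L_0\le L\le|\omega|$, let $J(L)$ be the interval whose endpoints are affine in $L$, with $J(L_0)=J$ and $J(|\omega|)=\omega$. Its length is $L$. Cut it into $N=2n+2$ equal open intervals $U_1(L)<\dots<U_N(L)$. Their centres are affine in $L$, with slopes at most $2/|\omega|$ in absolute value. Therefore
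\[
\tfrac14U_i(L')\subset\tfrac12U_i(L)\qquad\text{if }L\le L'\le\Big(1+\frac{|\omega|}{32N}\Big)L .
\]
Choose $L_0<\dots<L_K=|\omega|$ with such ratios and $K\le Cn\log n$. Put
\[
t_1=t_0+\sum_{k<K}(L_k/N)^2\le t_0+C_1n^{-1}\log n .
\]
If $\tau<3C_1n^{-1}\log n$, then \eqref{int} is trivial for large $C$. So we may assume $t_1\le\tau$.

Let $B_j=\frac14U_j(L_0)\subset J$ and $A_i=\frac14U_i(L_K)\subset\omega$. Consider the matrix $\mathsf M_{ij}=\langle S(t_1,t_0)1_{B_j},1_{A_i}\rangle$, whose entries lie in $[0,1]$. Applying Lemma \ref{L2}(c) $K$ times, and then \eqref{minor}, we get
\[
\det\mathsf M\ge\eta^N,\qquad \eta=\gamma^K|\omega|/(4N)\ge e^{-Cn\log n}.
\]

\textbf{Step 3. A well-conditioned submatrix.}
Let $\Delta_k>0$ be the largest minor of $\mathsf M$ of order $k$. We have $\Delta_{n+1}\le(n+1)!\le N^{n+1}$, so $\Delta_N/\Delta_{n+1}\ge(\eta^2/N)^{n+1}$. Hence $\Delta_k/\Delta_{k-1}\ge\eta^2/N$ for some $k\ge n+2$. By Cramer's rule, a submatrix with determinant $\Delta_k$ has an inverse whose entries are bounded by $N\eta^{-2}$.

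\textbf{Step 4. Comparison of sign changes.}
Let $\varsigma>\|p(t_1)\|_{L^2(\omega)}$. By Step 3 there is a combination $g$ of the $1_{B_j}$, with $\|g\|_\infty\le N^2\eta^{-2}\varsigma$, such that $\langle S(t_1,t_0)g,1_{A_i}\rangle$ equals $\varsigma$ and $-\varsigma$ alternately along the $k$ selected rows. Adding $p(t_1)$ does not alter these signs. Lemma \ref{L3}(a) then gives
\[
\sch(p(t_0)+g)\ge k-1>n\ge\sch(p(t_0)).
\]
Since $g$ is supported in $J$, this forces $\|g\|_\infty\ge M/2$. Letting $\varsigma$ decrease, we obtain
\[
\|p(\tau)\|\le\sqrt3M\le2\sqrt3N^2\eta^{-2}\|p(t_1)\|_{L^2(\omega)}.
\]
Together with the bound on $u-p$, this proves \eqref{int}.
\end{proof}

We can now state the main estimate. Its essential feature is that the power of $\ell$ does not depend on $r$.

\begin{proposition}\label{P2}
Let $0<\sigma<1/2$. There are $C,c>0$, depending only on $R$ and $\sigma$, with the following property. Let $0<r\le1/3$, $r^2\le\tau\le1$, and $\sigma\le x_1<x_2\le1-\sigma$ with $\ell=x_2-x_1\le r$. Then every solution satisfies
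\[
\|u(s+3\tau)\|\le e^{Cr^{-3/2}}\big(\ell^{-2}G+e^{-c\tau/r^2}\|u(s)\|\big),\qquad
G=\max_{i=1,2}\ \max_{s+\tau\le t\le s+3\tau}|u(t,x_i)| .
\]
\end{proposition}

\begin{proof}
Assume $s=0$ and $\|u(0)\|=1$, and put $I=(x_1,x_2)$.

\textbf{Step 1. Smallness between the points.}
For almost every $t\in(\tau,3\tau)$, the functions $(\pm u-G)^+$ belong to $H_0^1(I)$. Testing with them and using Poincar\'e's inequality gives
\[
\|u(t)\|_{L^2(I)}\le H:=G+2e^{-\tau/(R\ell^2)},\qquad 2\tau\le t\le3\tau .
\]
Let $0\le\chi\le1$ be smooth, equal to $0$ on $[0,x_1]$ and to $1$ on $[x_2,1]$, with $|\chi'|\le C\ell^{-1}$ and $|\chi''|\le C\ell^{-2}$. Testing with $\chi'^2u$ yields
\[
\int_{2\tau}^{3\tau}\!\!\int_I\chi'^2\big(u^2+|\partial_xu|^2\big)\,dx\,dt\le C\ell^{-4}H^2 .
\]

\textbf{Step 2. Cutting the solution in two.}
The function $\chi u$ solves the system with the source
\[
w\longmapsto\int_I d\,\chi'\,(u\,\partial_xw-w\,\partial_xu)\,dx .
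\]
By \eqref{energy}, the solution $z(t)=S(t,2\tau)(\chi u(2\tau))$ satisfies $\|z(t)-\chi u(t)\|\le C\ell^{-2}H$ on $[2\tau,3\tau]$. Now $\chi u$ vanishes on $\omega=(0,\sigma)$. Lemma \ref{L4}, applied to $z$, gives
\[
\|\chi u(3\tau)\|\le e^{Cn\log n}\big(\ell^{-2}H+e^{-cn^2\tau}\big).
\]
The same holds for $(1-\chi)u$, with $\omega=(1-\sigma,1)$. Add the two bounds and take $n=\lceil1/r\rceil$. We conclude by using $n\log n\le Cr^{-3/2}$ and $\ell^{-2}e^{-\tau/(R\ell^2)}\le2Rr^{-2}e^{-\tau/(2Rr^2)}$.
\end{proof}

\section{Internal null controllability}\label{s5}

We sum the two-point estimate over scales by the telescoping method of \cite{Mi,AEWZ}.

\begin{proposition}
Under the assumptions of Theorem \ref{T1}, inequality \eqref{obs} holds with $C=C(T,R,\mu)$.
\end{proposition}

\begin{proof}
Let $u(t)=e^{-Rt}\varphi(T-t)$, and choose $\sigma$ so that $\mu$ is supported in $[\sigma,1-\sigma]$. The function
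\[
A(r)=r^{-3/2}+\log(1/\Theta_\mu(r))\ge1
\]
is finite and nonincreasing on $(0,1]$, and $\int_0^1rA(r)\,dr<\infty$.

\textbf{Step 1. Choice of two points.}
Let $r,\tau$ be as in Proposition \ref{P2}, and write $\Theta=\Theta_\mu(r)$. Put $O(x)=\int_s^{s+3\tau}|u(t,x)|\,dt$. The pairs with $\Theta/2\le|x-x'|\le r$ have $\mu\otimes\mu$-mass at least $\Theta/2$. So one of them satisfies $O(x_1)+O(x_2)\le4\Theta^{-1}\int O\,d\mu$. For $0<h\le\tau$, Lemma \ref{L1}(a) gives
\[
G\le h^{-1}\big(O(x_1)+O(x_2)\big)+C\tau^{-1}h^\alpha\|u(s)\|.
\]
Proposition \ref{P2} therefore yields
\[
\|u(s+3\tau)\|\le e^{C_2A(r)}\Big(h^{-1}\int O\,d\mu+\big(h^\alpha+e^{-c\tau/r^2}\big)\|u(s)\|\Big).
\]
Fix $K\ge2$ with $K\min(\alpha,c)\ge C_2+2$, and put $K'=K+C_2$. For $\Lambda\ge A(r)$, take $\tau=Kr^2\Lambda$ and $h=e^{-K\Lambda}\le r^2$. Provided $\tau\le1$, we obtain
\begin{equation}\label{step}
e^{-K'\Lambda}\|u(s+3\tau)\|-e^{-(K'+1)\Lambda}\|u(s)\|\le\int_s^{s+3\tau}\!\!\int|u|\,d\mu\,dt .
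\end{equation}

\textbf{Step 2. Summation.}
For $\Lambda\ge A(1)$, let $\rho(\Lambda)=\inf\{r\in(0,1]:A(r)\le\Lambda\}$. This function is positive and nonincreasing, and Fubini's theorem gives
\[
\int_{A(1)}^\infty\rho(\Lambda)^2\,d\Lambda\le\int_0^12rA(r)\,dr<\infty .
\]
Put $\Lambda_j=(1+1/K')^j\Lambda_0$ and $r_j=2\rho(\Lambda_j)$. For large $\Lambda_0$ we have $r_j\le1/3$, $A(r_j)\le\Lambda_j$ and
\[
3K\sum_{j\ge0}r_j^2\Lambda_j\le12K(K'+1)\int_{\Lambda_0/2}^\infty\rho^2\,d\Lambda\le\min(T,1).
\]
Let $t_j=3K\sum_{i\ge j}r_i^2\Lambda_i$, and apply \eqref{step} on $[t_{j+1},t_j]$. Since $(K'+1)\Lambda_j=K'\Lambda_{j+1}$, the sum over $j$ telescopes to
\[
\|u(T)\|\le\|u(t_0)\|\le e^{K'\Lambda_0}\int_0^T\!\!\int|u|\,d\mu\,dt .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By \eqref{obs}, the map $\varphi\mapsto-\langle Y_0,\varphi(0)\rangle$ is a well-defined functional of norm at most $C\|Y_0\|$ on the subspace of $L^1(dt\otimes\mu)$ formed by the solutions of \eqref{adj}. By the Hahn--Banach theorem it is represented by some $v$ with $\|v\|_\infty\le C\|Y_0\|$. Since $V\subset C[0,1]$, the source $F=v\mu$ belongs to $L^\infty(0,T;V')$. Identity \eqref{dual} gives $y(T)=0$.
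\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(a)]
For $k\ge1$, choose $x_k,x_k'\in E$ with $|x_k-x_k'|=\ell_E(2^{-k})$. Let $\mu=\sum_k2^{-k-1}(\delta_{x_k}+\delta_{x_k'})$. If $2^{-k}\le r\le2^{1-k}$, then
\[
\Theta_\mu(r)\ge4^{-k-1}\ell_E(2^{-k})\ge r^2\ell_E(r/2)/16 .
\]
So \eqref{CE} implies \eqref{Cmu}.
\end{proof}

\section{Necessity of the condition}\label{s6}

We now assume that \eqref{CE} fails. The construction borrows two known ideas: exponential growth in resonant media, as in Castro and Zuazua \cite{CZ}, and transfer from one mode to another by a bounded potential, as in Meshkov \cite{Me}.

Fix $\varepsilon\in(0,1]$ and $\kappa=\sqrt{1+\varepsilon}$, and take $b_0=b_1=0$. Constants may depend on $E$ and $\varepsilon$. A pair $(d,a)$ is \emph{admissible} if $d=d(x)$ is a step function with values in $\{1,\kappa^2\}$, and $a$ is measurable on $\R\times(0,1)$ with $|a|\le1$. We write the system as $\cP_{d,a}u:=\partial_tu+A_du+au=F$. Here $A_d$ is the operator of the form $\int_0^1d\,u'w'\,dx$, and $au$ has zero boundary components. Put
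\[
|w|_E=\inf\{\|z\|_V:\ z=w\text{ on }E\},\qquad \cO(u)=\Big(\int|u(t)|_E^2\,dt\Big)^{1/2},
\]
where the integral is over the time interval on which $u$ is given. Finally, let $N_r$ be the set of points of $[0,1]$ at distance at most $\sqrt r$ from $E\cup\{0,1\}$.

\begin{lem}\label{L5}
There are $r_k\in(0,1)$ and $T_k\in(0,1]$ such that, with $\ell_k=e^{-T_k/r_k^2}$,
\[
\ell_E(r_k)\le\ell_k,\qquad r_{k+1}\le\ell_k\le r_k/2,\qquad T_k\ge\sqrt{r_k}/3,\qquad\sum_kT_k=\infty .
\]
\end{lem}

\begin{proof}
If $E$ is finite, take $r_1$ small, $T_k=1$ and $r_{k+1}=\ell_k$.

Otherwise the compact set $D=\{|x-x'|:x,x'\in E\}$ accumulates at $0$. On each component $(\rho,\rho')$ of $(0,\max D)\setminus D$ we have $\ell_E=\rho>0$. Call the component wide if $\log(1/\rho)\ge(\rho')^{-3/2}$, which implies $\rho<\rho'/2$. For $r\le\max D$ outside the wide components, $\log(1/\ell_E(r))\le r^{-3/2}$. So the divergence in \eqref{CE} comes from the wide components. List them as $(\rho_k,\rho_k')$ with $\rho_{k+1}'\le\rho_k$. Then $\sum_k(\rho_k')^2\log(1/\rho_k)=\infty$.

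Take $r_k=\rho_k'/2$ and $T_k=\min\{1,r_k^2\log(1/\rho_k)\}$, so that $\ell_k\ge\rho_k$. All the properties hold after removing finitely many terms.
\end{proof}

In particular
\begin{equation}\label{sep}
r_k\le\ell_{k-1}\le\exp\big(-r_{k-1}^{-3/2}/3\big).
\end{equation}

The next lemma produces a solution of frequency about $1/r$ that vanishes on an $r$-net at all times.

\begin{lem}\label{L6}
There is $C_0\ge1$ such that the following holds for all small $r$. Let $(d,a)$ be admissible, and let $d$ have at most $(\log\frac1r)^{3/4}$ jumps. Then there are an admissible pair $(\tilde d,\hat a)$, a number $\lambda\in[r^{-2},C_0r^{-2}]$ and a function $\Phi$ with $\cP_{\tilde d,\hat a}(e^{-\lambda t}\Phi)=0$ on $\R$, such that:
\begin{enumerate}
\item[(i)] $\tilde d=d$ and $\hat a=a$ for $x\notin N_r$, $\tilde d$ has at most $C_0/r$ jumps, and $\|\hat a\|_\infty\le\|a\|_\infty+r$;
\item[(ii)] $\|\Phi(t)\|\le e^{C_0/r}$ and $|\Phi(t)|_E\le e^{C_0/r}\ell_E(r)^{1/2}$ for all $t$;
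\item[(iii)] $\int_I|\Phi(t)|\,dx\ge e^{-C_0/r}$ for all $t$ and all intervals $I\subset[0,1]\setminus N_r$ with $|I|\ge\sqrt r$.
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Step 1. Layered media.}
Let $-(d\phi')'=\xi^2\phi$, where $d$ is any step function with values in $\{1,\kappa^2\}$. The vector $Y=(\phi,d\phi'/\xi)$ is Lipschitz and $|Y'|\le\xi|Y|$. Across a layer of length $L$ where $d=\varkappa^2$, it is multiplied by
\[
\begin{pmatrix}\cos\theta&\varkappa^{-1}\sin\theta\\-\varkappa\sin\theta&\cos\theta\end{pmatrix},\qquad\theta=\xi L/\varkappa .
\]
Put $\xi_0=2\pi\kappa/((\kappa-1)r)$. We use three consequences.

\emph{Few jumps.} The quantity $Y_1^2+Y_2^2/d$ is constant on each layer and changes by a factor at most $2$ at a jump. On an interval with at most $(\log\frac1r)^{3/4}$ jumps, $|Y|$ therefore varies by a factor at most $r^{-1/10}$.

\emph{Shifters.} On an interval of length $r$, put $d=\kappa^2$ on an initial part of length $L\in[0,r]$, and $d=1$ on the rest. For a given entering vector, the angle through which $Y$ turns is continuous in $L$. It equals $\xi r$ for $L=0$, and is within $\pi$ of $\xi r/\kappa$ for $L=r$. If $\xi\ge\xi_0$, these two angles differ by at least $\pi$. So a suitable $L$ maps any given line through the origin onto any other.

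\emph{Mirrors.} On an interval of length $\sqrt r-2r$, alternate layers $d=1$ of length $\pi/(2\xi_0)$ with layers $d=\kappa^2$ of length $\kappa\pi/(2\xi_0)$. The matrix of one period has determinant $1$ and trace
\[
2\cos^2\theta-(\kappa+\kappa^{-1})\sin^2\theta,\qquad\theta=\pi\xi/(2\xi_0).
\]
There is $c_0=c_0(\kappa)\in(0,1)$ such that this trace is at most $-2-c_0$ for $\xi_0\le\xi\le(1+c_0)\xi_0$. For these $\xi$, the matrix of the whole mirror and its inverse have norm at least $e^{c/\sqrt r}$.

\textbf{Step 2. The diffusion coefficient and the frequency.}
Let $Z$ be an $r$-net of $E$. The set $Z\cup\{0,1\}$ cuts $(0,1)$ into gaps $(z,z')$ of length greater than $r$. If $z'-z\le2\sqrt r$, place a shifter on $(z,z+r)$ and put $\tilde d=1$ on the rest of the gap. Otherwise call the gap long, and arrange it from each end inwards as follows:
\begin{itemize}
\item a shifter of length $r$;
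\item a \emph{buffer} of length $r$, on which $\tilde d=1$;
\item a mirror of length $\sqrt r-2r$.
\end{itemize}
On the remaining \emph{core} $(z+\sqrt r,z'-\sqrt r)$, keep $\tilde d=d$. Whatever the shifters are, $\tilde d$ has at most $C/r$ jumps.

For a long gap, let $U=(z+r,z'-r)$, and let $\mathcal L_U=-\partial_x\tilde d\,\partial_x$ with Dirichlet conditions on $U$. This operator does not involve the shifters. Its $j$-th eigenvalue is at least $(j\pi/|U|)^2$, so all the $\mathcal L_U$ together have at most $\xi_0$ eigenvalues in $[0,4\xi_0^2]$. We can thus fix $\xi\in[\xi_0,(1+c_0)\xi_0]$ such that $\lambda=\xi^2$ is at distance at least $c/r$ from all their spectra.

\textbf{Step 3. An eigenfunction vanishing on $Z$.}
Any two linear maps of $\R^2$ attain at least $1/\sqrt2$ times their norms at a common unit vector: bisect two maximizing directions. Apply this to the transfer matrices from the left end of a core to the two buffers. We get a solution on $U$ with
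\begin{equation}\label{amp}
r^{1/10}\le|Y|\le r^{-1/10}\ \text{ on the core},\qquad|Y|\ge e^{c/\sqrt r}\ \text{ on both buffers}.
\end{equation}
Start from $Y(0)=(1,-\xi)$ and choose the shifters from left to right. We can arrange that the resulting solution $\phi$ on $[0,1]$ vanishes on $Z$, is a multiple of the solution \eqref{amp} on each $U$, and has $Y(1)$ parallel to $(1,\xi)$. The conditions at $0$ and $1$ say that $e^{-\lambda t}\phi$ satisfies the dynamic boundary conditions. Moreover
\begin{equation}\label{glob}
e^{-C/r}\le|Y|\le e^{C/r}\quad\text{on }[0,1].
\end{equation}

\textbf{Step 4. Correction for the potential.}
Let $a_0=a$ on the cores and $a_0=0$ elsewhere. Fix a long gap. The construction is homogeneous in $\phi$, so we write the estimates with the normalization \eqref{amp}.

By Step 2 and the spectral theorem, $\partial_t+\mathcal L_U-\lambda$ has a Green function on $\R$ of norm at most $e^{-c|t|/r}$. Its inverse on $L^\infty(\R;L^2(U))$ thus has norm at most $Cr$. A Neumann series gives a solution of
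\[
\partial_t\psi+(\mathcal L_U-\lambda)\psi+a_0\psi=-a_0\phi,\qquad\sup_t\|\psi(t)\|_{L^2(U)}\le Cr^{9/10}.
\]

On a buffer, $\phi$ is a sine of amplitude $|Y|$, and $\xi r\ge2\pi$. So each buffer contains an interval of length $1/\xi$, at distance at least $1/\xi$ from its ends, on which $|\phi|\ge\frac12e^{c/\sqrt r}$. Call these two intervals the peaks. Since $\partial_t\psi=\partial_x^2\psi+\lambda\psi$ on the buffers, interior estimates at scale $1/\xi$ give $|\psi|+|\partial_x\psi|\le C/r$ on the peaks.

Let $\chi\in C_c^\infty(U)$, $0\le\chi\le1$, equal $1$ between the peaks and vary only on them, with $|\chi'|+|\chi''|\le Cr^{-2}$. Set
\[
\Phi=\phi+\chi\psi\ \text{ on }U,\qquad\hat a=\frac{2\chi'\partial_x\psi+\chi''\psi}{\Phi}\ \text{ on the peaks}.
\]
Put $\Phi=\phi$ outside the intervals $U$, and $\hat a=a_0$ outside the peaks. Substitution gives $\cP_{\tilde d,\hat a}(e^{-\lambda t}\Phi)=0$. On the peaks, $|\hat a|\le Cr^{-3}e^{-c/\sqrt r}\le r$. This proves (i).

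\textbf{Step 5. The estimates.}
The first bound in (ii) follows from \eqref{glob} and the bound on $\psi$. For the second, let $\ell=\ell_E(r)$. The set $E$ lies within $\ell\le r$ of $Z$, so $\Phi=\phi$ on $E$. If $\ell=0$, then $\phi$ vanishes on $E$. Otherwise multiply $\phi$ by $\min\{1,(2-\dist(x,Z)/\ell)^+\}$. The product equals $\phi$ on $E$ and is supported in a set of measure at most $8\ell/r$. Its derivative is bounded by $3\|\phi'\|_\infty$, because $\phi=0$ on $Z$. This gives (ii).

In (iii) we may assume $|I|=\sqrt r$. The interval $I$ lies in a core and contains a layer of length at least $r^{3/5}$, which spans many wavelengths. With the normalization \eqref{amp}, $\int_I|\phi|\ge cr^{7/10}$, whereas $\int_I|\psi|\le Cr^{9/10}$. Undoing the normalization with \eqref{glob} gives (iii).
\end{proof}

Let $c_1=1/(60C_0)$ and $\mathcal K=\{k\ge2:T_k\ge r_{k-1}\}$. Since $\sum r_k<\infty$, we still have $\sum_{k\in\mathcal K}T_k=\infty$. A \emph{$k$-modification} of $(d,a)$ is an admissible pair $(\tilde d,\tilde a)$ such that $\tilde d$ has at most $C_0/r_k$ jumps and
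\begin{equation}\label{modif}
\|\tilde a\|_\infty\le\|a\|_\infty+2r_k,\qquad\|\tilde d-d\|_{L^1}+\|\tilde a-a\|_{L^\infty(\R;L^1)}\le r_{k-1}.
\end{equation}
We now start a solution that is small on $E$, and prolong it into the past.

\begin{lem}\label{L7}
Let $T\ge1$, and let $k\in\mathcal K$ be large in terms of $T$. Let $(d,a)$ be admissible, with $\|a\|_\infty\le1-2r_k$, and let $d$ have at most $C_0/r_{k-1}$ jumps.
\begin{enumerate}
\item[(a)] Some $k$-modification of $(d,a)$ has a solution $u$ on $[s,0]$, where $s=-3c_1T_k$, with
\[
\|u(s)\|\le\ell_k^{-1/10},\qquad\|u(0)\|=2,\qquad\cO(u)\le r_{k-1}.
\]
\item[(b)] Let $-T\le s\le-3c_1r_{k-1}$, and let $\cP_{d,a}u=0$ on $[s,0]$ with $\|u(s)\|\le\ell_{k-1}^{-1/10}$. Put $\tau=\min\{c_1T_k,|s|/3\}$. Then some $k$-modification of $(d,a)$ has a solution $\tilde u$ on $[s-\tau,0]$ with
\[
\|\tilde u(s-\tau)\|\le\ell_k^{-1/10},\qquad\|\tilde u(0)-u(0)\|\le r_{k-1},\qquad\cO(\tilde u)\le\cO(u)+r_{k-1}.
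\]
\end{enumerate}
\end{lem}

\begin{proof}
\textbf{Step 1. The new mode, and proof of (a).}
Write $r=r_k$. By \eqref{sep}, $C_0/r_{k-1}\le(\log\frac1r)^{3/4}$ for large $k$. So Lemma \ref{L6} provides $\tilde d,\hat a,\lambda,\Phi$. By the choice of $c_1$, and because $\log(1/\ell_k)\ge r^{-3/2}/3$,
\begin{equation}\label{size}
e^{3c_1\lambda T_k}\le\ell_k^{-1/20},\qquad2e^{2C_0/r}\le\ell_k^{-1/20}.
\end{equation}

Let $\nu$ be the measure of the set of points of $[0,1]$ within $3\sqrt r$ of $E\cup\{0,1\}$. Remark \ref{net} at scale $r_{k-1}$, together with \eqref{sep}, gives
\begin{equation}\label{nu}
3\sqrt r\le\nu\le C\ell_{k-1}^{1/2}/r_{k-1}\le r_{k-1}/4 .
\end{equation}
Cut $[0,1]$ into equal cells of length between $\sqrt r$ and $2\sqrt r$. Call a cell good if it does not meet $N_r$. The other cells have total length at most $\nu$. We can therefore partition $[0,1]$ into intervals $\hat I$ of length at most $2\nu$, each containing exactly one good cell $I$.

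In particular $\|\Phi(0)\|\ge e^{-C_0/r}$, by Lemma \ref{L6}(iii). For (a), take the pair $(\tilde d,\hat a)$ and $u=2e^{-\lambda t}\Phi/\|\Phi(0)\|$. By \eqref{size}, $\|u(t)\|\le\ell_k^{-1/10}$ and $|u(t)|_E\le\ell_k^{2/5}\le r_{k-1}$ on $[s,0]$. Condition \eqref{modif} follows from \eqref{nu}.

\textbf{Step 2. The transfer potential.}
We turn to (b). Put $h=c_1r_{k-1}$. Then $c_1\sqrt r\le h\le\tau$, so $\lambda\tau\ge c_1r^{-3/2}$. Set
\[
\Psi(t)=e^{-\lambda(t-s-2\tau)}\Phi(t),\qquad\zeta(t)=\min\{1,(t-s)^+/h\},\qquad M=\max_{[s,0]}\|u\|\le e^T\ell_{k-1}^{-1/10}.
\]
For $s<t<s+h$ and $x$ in a good cell $I$, define
\[
g(t,x)=\zeta'(t)\,\sgn\Psi(t,x)\;\frac{\int_{\hat I}u(t)\,dm}{\int_I|\Psi(t)|\,dx}.
\]
Put $g=0$ elsewhere. Lemma \ref{L6}(iii) and $h^{-1}M\le C_T/r$ give
\[
|g|\le\sqrt3\,h^{-1}Me^{C_0/r-\lambda\tau}\le r .
\]
With $\tilde a=\hat a-g$ we have $|\tilde a-a|\le2\cdot1_{N_r}+r$. So $(\tilde d,\tilde a)$ is a $k$-modification.

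Let $w$ solve $\cP_{\tilde d,\tilde a}w=g\Psi$, with $w=0$ for $t\le s$. Since $\cP_{\tilde d,\tilde a}\Psi=-g\Psi$, the function $\tilde u=\Psi+w$ is a solution on $[s-\tau,0]$.

\textbf{Step 3. The function $w$ is close to $\zeta u$.}
The difference $w-\zeta u$ vanishes at time $s$, and
\[
\cP_{\tilde d,\tilde a}(w-\zeta u)=(g\Psi-\zeta'u)-(\tilde a-a)\zeta u-(A_{\tilde d}-A_d)(\zeta u).
\]
We bound each of the three terms in $L^2(s,0;V')$ by $C_T\nu^{1/2}h^{-1/2}M$.

The first term has zero $m$-mean on each $\hat I$, and its $L^1(m)$ norm is at most $2\sqrt3|\zeta'|M$. A function $z\in V$ oscillates by at most $(2\nu)^{1/2}\|z\|_V$ on $\hat I$. Since $\|\zeta'\|_{L^2}=h^{-1/2}$, the bound follows.

The second term has $L^1(0,1)$ norm at most $C\nu^{1/2}M$, and $L^1\subset V'$.

For the third term, note that $z=\zeta u$ solves $\partial_tz+A_dz=\zeta'u-az$ with $z(s)=0$. The operator $A_d$ is self-adjoint and nonnegative in $\LL$, so $\|A_dz\|_{L^2(s,0;\LL)}\le C_Th^{-1/2}M$. On its domain,
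\[
A_dz=\big(-\partial_x(d\,\partial_xz),\,-(d\,\partial_xz)(0),\,(d\,\partial_xz)(1)\big),
\]
whence $\|\partial_xz\|_\infty\le2\|A_dz\|$. As $\tilde d-d$ is supported in $N_r$, of measure at most $\nu$, the bound follows.

By \eqref{energy}, \eqref{nu} and \eqref{sep}, for large $k$,
\begin{equation}\label{close}
\max_{[s,0]}\|w-\zeta u\|+\|w-\zeta u\|_{L^2(s,0;V)}\le C_T\,\ell_{k-1}^{1/4-1/10}/r_{k-1}\le r_{k-1}/2 .
\end{equation}

\textbf{Step 4. Conclusion.}
On $[s-\tau,0]$, \eqref{size} gives $\|\Psi(t)\|\le\ell_k^{-1/10}$ and $|\Psi(t)|_E\le\ell_k^{2/5}$. Hence $\cO(\Psi)\le r_{k-1}/2$. Since $s+2\tau\le-\tau$, we also have $\|\Psi(0)\|\le e^{C_0/r-\lambda\tau}\le r_{k-1}/2$. Finally $w(s-\tau)=0$, $\zeta(0)=1$ and $0\le\zeta\le1$. Together with \eqref{close}, these facts prove (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(b)]
Starting from $(d,a)=(1,0)$, we modify the coefficients in rounds $j=1,2,\dots$. Round $j$ begins with an index $k_j\in\mathcal K$ that exceeds all indices used before and is large enough for Lemma \ref{L7} with $T=j$. We also require
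\begin{equation}\label{tail}
\sum_{k\ge k_j}r_{k-1}<\min\{\varepsilon/2,\ 1/j,\ \eta_1,\dots,\eta_{j-1}\},
\end{equation}
where $\eta_i>0$ is fixed at the end of round $i$.

Apply Lemma \ref{L7}(a) with the index $k_j$. Then apply Lemma \ref{L7}(b) with the successive indices of $\mathcal K$, as long as the initial time $s$ is at least $-j$. The hypotheses persist, because $r_k$ and $\ell_k$ decrease, $|s|$ increases, and $2\sum_{k\ge k_1}r_k<\varepsilon\le1$. Each application lowers $s$ by $\min\{c_1T_k,|s|/3\}$. Since $\sum_{\mathcal K}T_k=\infty$, the round ends after finitely many steps. It leaves a solution $u_j$ on $[-j,0]$ with
\begin{equation}\label{bad}
\|u_j(0)\|>1,\qquad\cO(u_j)<1/j .
\end{equation}

Keep the datum $u_j(-j)$ fixed. Among coefficients with $1\le d\le2$ and $|a|\le1$, the solution depends continuously on $(d,a)$, for the distance in \eqref{modif} and the norm in \eqref{energy}. This follows from \eqref{energy} and dominated convergence. So there is $\eta_j>0$ such that \eqref{bad} survives any change of coefficients of size at most $\eta_j$.

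By \eqref{modif} and \eqref{tail}, the coefficients converge to a pair $(d,a)$ with $d\in\{1,1+\varepsilon\}$ and $|a|\le\varepsilon$ almost everywhere. For this pair and every $j$, some solution $u_j$ on $[-j,0]$ satisfies \eqref{bad}.

Consider \eqref{sys} with the diffusion coefficient $d(x)$ and the potential $a(-t,x)$. For $j\ge T$, the function $\varphi_j(t)=u_j(-t)$ solves \eqref{adj}. Suppose the system is null controllable from $E$ in time $T$. A control carried by $E$ satisfies $|\langle F,w\rangle|\le\|F\|_{V'}|w|_E$. For every $Y_0$ and a corresponding null control $F$, \eqref{dual} therefore gives
\[
j\,|\langle Y_0,\varphi_j(0)\rangle|\le\|F\|_{L^2(0,T;V')},\qquad j\ge T .
\]
By the uniform boundedness principle, $j\varphi_j(0)$ is bounded in $\LL$. This contradicts \eqref{bad}.
\end{proof}

\section{Conclusion and Perspectives}

A nonempty compact set $E\subset(0,1)$ controls every system \eqref{sys}--\eqref{H} if and only if it satisfies \eqref{CE}. There is no intermediate case: if each of these systems is null controllable from $E$ in some time, then all of them are null controllable from $E$ in every time.

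Some questions are not answered here. Our control sets are fixed and act during the whole time interval, whereas \cite{Zhu,WZ} allow general space-time sets of positive measure. We have not determined how the cost behaves as $T\to0$. Finally, the diffusion coefficient in Theorem \ref{T2}(b) is only measurable. For Lipschitz coefficients we have proved that \eqref{CE} is sufficient, but not that it is necessary.

\end{document}
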